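\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textcircled{\scriptsize\arabic*}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}{\mathbf n}
\newcommand{\one}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\tD}{\widetilde{\mathcal D}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\sB}{\mathsf B}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
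\DeclareMathOperator{\Per}{Per}

\begin{document}

\title{Ohta--Kawasaki energy for amphiphiles with unequal heads and tails:\\ the Helfrich limit and global minimality of liposomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the degenerate Ohta--Kawasaki model of amphiphiles, the heads occupy $\zeta$ times the volume of the tails. Du, Scott and Xu expanded the energy at large mass among radially symmetric liposomes, and conjectured that the second-order term for general shapes is the Helfrich energy. We remove the symmetry assumption for all $\zeta$ in an interval around $1$. In every dimension we prove compactness and the sharp liminf inequality for arbitrary sets of finite perimeter. This identifies the Gamma-limit on smooth closed hypersurfaces, with the conjectured bending and Gaussian moduli. In three dimensions we also prove that the liposome is the unique global minimizer for every sufficiently large mass, and that these conclusions fail for $\zeta<2(\sqrt2-1)$.
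\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Lipids in water assemble into bilayers of molecular thickness, and these bilayers close up into much larger vesicles. On the scale of a vesicle, the membrane is usually described by the Helfrich energy, a quadratic function of its curvatures. That description takes the existence of a surface for granted. In a density model, both the surface and its elasticity have to be derived.

We consider the model studied by Du, Scott and Xu \cite{DSX}. Disjoint sets $U,V\subset\R^n$ represent the hydrophobic tails and the hydrophilic heads, and water fills the remaining space. Their energy is
\begin{equation}\label{energy}
E(U,V)=\Per U+\frac\gamma2\int_{\R^n}|w|^2,\qquad w=-\nabla\phi,\qquad \dv w=f:=\one_U-\frac{\one_V}{\zeta}.
\end{equation}
We call $(U,V)$ \emph{admissible} if $0<m:=|U|<\infty$, $|V|=\zeta m$ and $E(U,V)<\infty$.

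Put $Z=1+\zeta$. After a dilation we may assume, as we do throughout, that $\gamma=3/Z$. Let $g$ be the odd function with $g(s)=s$ on $[0,1]$ and $g(s)=(Z-s)_+/\zeta$ on $[1,\infty)$. If $s$ is the signed distance to a hyperplane, the optimal \emph{flat bilayer} is
\[
U=\{|s|<1\},\qquad V=\{1<|s|<Z\},\qquad w=g(s)\nabla s .
\]
Its energy-to-mass ratio is $3/2$. Our object of study is the \emph{excess}
\[
\cX(U,V)=E(U,V)-\tfrac32|U|.
\]
For a hypersurface with unit normal $\bn$, we write $A=D\bn$ for the second fundamental form and $H=\tr A$ for the \emph{sum} of the principal curvatures. If $n=3$, then $K$ is the Gaussian curvature and $A^\circ$ is the traceless part of $A$.

\subsection{Results in the existing literature}

A \emph{liposome candidate} consists of a spherical shell $U$ between two concentric shells that form $V$. By \cite[Theorem B.3]{DSX}, the best candidate of mass $m\to\infty$ satisfies
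\begin{equation}\label{radial}
\cX=\begin{cases}\dfrac{8\pi^2}{15m}(\zeta^2+4\zeta+1)+O(m^{-2}),&n=2,\\[2ex]
\dfrac{4\pi}{15}(\zeta^2+4\zeta+16)+O(m^{-1/2}),&n=3,\end{cases}
\end{equation}
and its four radii have explicit expansions. For the unrestricted problem this is only an upper bound. The rescaled functional $F'_\rho$ of \cite{DSX} is, up to our choice of length unit, $\rho^{n-3}\cX$ regarded as a function of $u_\rho=\rho^{-1}\one_{\rho U}$. The bilayer parts of \cite[Conjectures 2.9, 3.7 and 3.8]{DSX}, together with \cite[Proposition 3.10]{DSX}, predict that the flat bilayer has the optimal energy-to-mass ratio and that $F_\rho'$ Gamma-converges to the surface integral of
\begin{equation}\label{q}
q(A)=\frac{\zeta^2+4\zeta-4}{10}\,|A|^2+\frac{14-4\zeta-\zeta^2}{30}\,H^2 .
\end{equation}
For $n=2$ this is an elastica density. For $n=3$ it is the Helfrich density
\begin{equation}\label{q3}
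q=\frac{\zeta^2+4\zeta+1}{15}H^2+\frac{4-4\zeta-\zeta^2}{5}K
=\frac{\zeta^2+4\zeta+16}{60}H^2+\frac{\zeta^2+4\zeta-4}{10}|A^\circ|^2 .
\end{equation}
The predicted range is $\zeta<\zeta_1\approx1.817$, with the further restriction $\zeta>\zeta_0=2(\sqrt2-1)$ if $n=3$.

Energy bounds that are linear in the mass go back to van Gennip and Peletier \cite{vGP}. The following facts are due to \cite{BK,BKR} for $\zeta=1$, and are stated for all $\zeta$ in \cite[Proposition 1.1]{DSX}. We use them only for Theorem \ref{thm:min}-\ref{min3}.

\begin{proposition}\label{known}
Let $n=3$. For every mass, $E$ has a global minimizer. For every minimizer, $U$ and $V$ are bounded, the Newtonian potential $\phi$ of $f$ is nonnegative, and $U\cup V=\{\phi>0\}$ up to a null set.
\end{proposition}

When the Coulomb term is replaced by a Wasserstein distance, Peletier and R\"oger \cite{PR} proved convergence to the elastica functional for $n=2$ and $\zeta=1$. An upper bound and partial lower bounds for $n=3$ are given in \cite{LPR,LR}. Their analysis starts from transport rays, which are not available for \eqref{energy}.

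The work closest to ours in method is that of Reggiani \cite{Reg1,Reg2} on the two-phase Ohta--Kawasaki energy on a torus. He proves that optimal lamellae are the global minimizers when they fit the torus. This holds in all dimensions at symmetric composition, and for $n\le7$ at nearly symmetric composition. The paper \cite{Reg2} writes the excess as nonnegative terms plus a signed remainder. It absorbs the remainder by using the uniform regularity of minimizers and a cancellation between the two faces of a layer. Our Proposition \ref{identity} is a three-phase version of that calibration, and the same cancellation underlies Proposition \ref{key}.

\subsection{Our contributions}

Our first result extends \eqref{radial} from spheres to arbitrary shapes.

\begin{theorem}\label{thm:gamma}
For every $n\ge2$ there is $\delta=\delta(n)>0$ such that the following holds for $|\zeta-1|\le\delta$.
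\begin{enumerate}
\item\label{g1} Every admissible pair satisfies $\cX\ge0$.
\item\label{g2} Let $(U_\rho,V_\rho)$ be admissible pairs, with $\rho\to0$, such that $\rho^{n-1}|U_\rho|$ and $\rho^{n-3}\cX(U_\rho,V_\rho)$ are bounded. Along a subsequence, $u_\rho=\rho^{-1}\one_{\rho U_\rho}$ converges as Radon measures to $2\mu$. Here $\mu$ is the weight of an integral $(n-1)$-varifold without boundary that has generalized second fundamental form $A\in L^2(\mu)$, and
\[
\liminf_{\rho\to0}\rho^{n-3}\cX(U_\rho,V_\rho)\ge\int q(A)\,d\mu .
\]
\item\label{g3} For every smooth closed embedded hypersurface $S$ there are admissible pairs with $\int u_\rho=2\mathcal H^{n-1}(S)$, $u_\rho\rightharpoonup2\mathcal H^{n-1}|_S$ and $\rho^{n-3}\cX\to\int_Sq(A)$. This part holds for all $\zeta>0$.
\end{enumerate}
\end{theorem}

Thus the Gamma-limit at every smooth closed hypersurface is the conjectured one. No regularity, topology or screening is assumed of the sequence in part \ref{g2}. Our second result shows that \eqref{radial} describes the true minimum.

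\begin{theorem}\label{thm:min}
Let $|\zeta-1|\le\delta$.
\begin{enumerate}
\item\label{min2} If $n=2$, then $\inf_{|U|=m}\cX=\frac{8\pi^2}{15m}(\zeta^2+4\zeta+1)+o(1/m)$ as $m\to\infty$.
\item\label{min3} If $n=3$ and $m$ is sufficiently large, then the global minimizer is unique up to translations and null sets, and it is a liposome candidate. In particular, the three-dimensional expansions of the energy and the radii in \cite[Theorem B.3]{DSX} hold for the global minimizer.
\end{enumerate}
\end{theorem}

Some restriction on $\zeta$ is necessary. For $\zeta>\zeta_1$, micelles have negative excess \cite[Section 2.3]{DSX}. On the other side we have the following.

\begin{proposition}\label{fail}
Let $n=3$ and $\zeta<\zeta_0$, or let $n=2$ and $\zeta$ be sufficiently small. Then $\limsup_{m\to\infty}\inf_{|U|=m}\cX/m<0$.
\end{proposition}

\begin{remark}\mbox{}
\begin{enumerate}
\item For $n=3$, Proposition \ref{fail} confirms a prediction of \cite[Remark 3.11]{DSX}. For $n=2$, it shows that the range in \cite[Conjecture 3.7]{DSX} cannot reach down to $0$.
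\item The number $\delta$ comes from a compactness argument and is not explicit. We do not reach the whole interval $(\zeta_0,\zeta_1)$, and we construct recovery sequences only for smooth hypersurfaces.
\item The case $\zeta\ne1$ does not follow from the case $\zeta=1$ by continuity. Each monolayer carries the energy $\frac{1-\zeta}4\int H$ (Lemma \ref{layer}). On a vesicle in $\R^3$ this is of order $\sqrt m$, while the bending energy is of order $1$. These terms must be cancelled for sets that are merely of finite perimeter. What remains of them contributes to both moduli, so it must be evaluated exactly.
\end{enumerate}
\end{remark}

In Section \ref{sec:local} we attach a defect measure and a smooth mid-surface to every admissible pair. Section \ref{sec:gamma} proves Theorem \ref{thm:gamma} by linearizing the energy around a prescribed curvature of that surface. Section \ref{sec:min} proves Theorem \ref{thm:min}, and Section \ref{sec:disc} discusses what is left open. The appendices contain a rigidity estimate and the explicit calculations.

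\section{Local structure of configurations with small excess}\label{sec:local}

We assume $|\zeta-1|\le1/10$, except in Section \ref{sec:limsup} and Appendix \ref{app:calc}. Under this assumption, $c$ and $C$ denote positive constants that depend only on $n$.

\subsection{An energy identity}

Let $(U,V)$ be admissible, with reduced boundary $\Sigma=\partial^*U$ and outer normal $\nu$. By elliptic regularity, $w$ is bounded and continuous, and lies in $H^1(\R^n)\cap W^{1,r}_{\rm loc}$ for all $r<\infty$. The matrix $M=Dw$ is symmetric with trace $f$. Put
\[
p=|w|,\qquad e=w/p,\qquad Y=p\,(M-f\,e\otimes e),\qquad b=f-Me\cdot e,
\]
with $e,Y,b$ equal to zero where $w=0$. Then $\tr Y=0$ and $Ye\cdot e=-pb$. We also write
\[
\langle Y,Y'\rangle=Y:Y'+2\,Ye\cdot Y'e,\qquad X(w)=\tfrac12(3-p^2)_+\,w,\qquad \kappa=\frac{\zeta^2}{4Z},
\]
and $z=w-\nu$ on $\Sigma$. Let $W$ be the union of the water region and $U\cap\{p^2\ge3\}$. Define $r_W=p^2(3-2\zeta b)/(2Z)$ in the water, $r_W=\frac32(p^2-1)-p^2b$ on $U\cap W$, and $r_W=0$ outside $W$. The \emph{defect measure} is
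\[
\cD=\big(1-X(w)\cdot\nu\big)\,\mathcal H^{n-1}|_\Sigma+\big(\kappa\langle Y,Y\rangle+r_W\big)\,dx .
\]

\begin{proposition}\label{identity}
We have
\begin{equation}\label{id}
\cX=\cD(\R^n)-(\zeta-1)\int_Up^2b .
\end{equation}
Moreover, $\cD$ is bounded above and below by positive constant multiples of
\begin{equation}\label{coercive}
\min\{|z|^2,1\}\,\mathcal H^{n-1}|_\Sigma+\big(|Y|^2+p^2\one_W\big)\,dx .
\end{equation}
\end{proposition}

\begin{proof}
Direct calculation gives
\begin{gather*}
\dv X(w)=\big(\tfrac32(1-p^2)f+p^2b\big)\one_{\{p^2<3\}},\qquad \dv(p^2w)=p^2(3f-2b),\\
\dv\big(p^2(fw-Mw)\big)=4fp^2b-\langle Y,Y\rangle .
\end{gather*}
The last formula uses $\dv(w\dv w-Mw)=(\tr M)^2-|M|^2$, which holds by mollification. The last two fields and their divergences are integrable, so these divergences have integral zero. Hence
\begin{multline*}
\cX=\int_\Sigma(1-X(w)\cdot\nu)+\int\Big[\one_U\big(\dv X(w)-\tfrac32\big)+\frac{3p^2}{2Z}\\
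+\frac{\zeta}{2Z}p^2(3f-2b)-\kappa\big(4fp^2b-\langle Y,Y\rangle\big)\Big].
\end{multline*}
Inserting $f=1$, $-1/\zeta$ and $0$ in the three phases gives \eqref{id}.

We have $|X(w)|\le1$, and $X(w)=\nu$ only if $w=\nu$. Also
\begin{equation}\label{taylor}
1-X(\nu+z)\cdot\nu=(z\cdot\nu)^2+\tfrac12|z|^2(1+z\cdot\nu)\qquad\text{if }p^2\le3 .
\end{equation}
This proves the comparison on $\Sigma$. In the bulk we have $\langle Y,Y\rangle\ge3p^2b^2$, and $r_W\ge p^2(1-b)$ on $U\cap W$. The polynomials $6-4\zeta b+3\zeta^2b^2$ and $1-b+3\kappa b^2$ have negative discriminants, since $12\kappa>1$. The comparison in the bulk follows.
\end{proof}

We measure the defect near a point by
\[
\eps(y)^2=\int\exp\big(-\sqrt{1+|x-y|^2}\,\big)\,d\cD(x),\qquad \eps_*^2=\min\{\eps^2,\eps^{2+2/n}\}.
\]
The function $\eps^2$ is smooth, and $|\nabla\eps|\le\eps$. Moreover $\int\eps^2\,dy=C\cD(\R^n)$ and $\cD(B_r(y))\le\exp(1+r)\,\eps(y)^2$.

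\subsection{Flat limits}

\begin{lemma}\label{clearing}
There is $\theta>0$ with the following property. If $F=U$ or $F=\R^n\setminus U$, if $0<r\le1$, and if $|F\cap B_{2r}(x)|\le\theta r^n$, then $|F\cap B_r(x)|\le C\eps_*(x)^2$.
\end{lemma}

\begin{proof}
Let $v(t)=|F\cap B_t(x)|$. Since $|\dv X(w)|\le C(1+|Y|^2)$, the divergence theorem on $F\cap B_t(x)$ gives, for almost every $t>0$,
\begin{equation}\label{perbound}
\Per(U;B_t(x))\le C\cD(B_t(x))+Cv(t)+v'(t).
\end{equation}
For $t<2r$ and small $\theta$, the isoperimetric inequality now yields $v^{1-1/n}\le C_1(\eps(x)^2+v')$. If $v(r)^{1-1/n}>2C_1\eps(x)^2$, then $(v^{1/n})'\ge c$ on $(r,2r)$. This is impossible for small $\theta$. So $v(r)\le C\min\{1,\eps(x)^{2n/(n-1)}\}\le C\eps_*(x)^2$.
\end{proof}

\begin{lemma}\label{flat}
Let $(U_j,V_j)$ be admissible for parameters $\zeta_j\to\zeta$. Assume $\eps_j(0)\to0$ and $\inf_j|U_j\cap B_r|>0$ for some $r$. Along a subsequence, $w_j\to w$ locally uniformly, $U_j\to U_\infty$ in $L^1_{\rm loc}$, and the perimeter measures converge weakly to that of $U_\infty$. The set $U_\infty$ is a nonempty union of slabs $\{|s_i|<1\}$, where each $s_i$ is the signed distance to a hyperplane. The larger slabs $\{|s_i|<Z\}$ are disjoint, and $w=g(s_i)\nabla s_i$ on each of them.
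\end{lemma}

\begin{proof}
\textbf{Step 1:} We pass to the limit. The measures $\cD_j$ tend to zero locally. By \eqref{coercive}, $(p_j-2)_+$ vanishes on a subset of $B_r$ whose measure is bounded below. Its gradient is at most $C+|Y_j|$. By the Poincar\'e inequality, $w_j$ is bounded in $L^2_{\rm loc}$, and hence in $W^{1,t}_{\rm loc}$ for all $t<\infty$. By \eqref{perbound}, the perimeters are locally bounded. So $w_j$ and $U_j$ converge along a subsequence, and $f_j\rightharpoonup f=\dv w$.

By \eqref{coercive}, the limit satisfies $Dw=f\,e\otimes e$ on $\{w\ne0\}$. It also satisfies $f=1$ and $p^2\le3$ on $U_\infty$, and $f=-1/\zeta$ on $\{w\neq0\}\setminus U_\infty$. Furthermore,
\[
|D\one_{U_j}|=-X(w_j)\cdot D\one_{U_j}+o(1)\rightharpoonup-X(w)\cdot D\one_{U_\infty}\le|D\one_{U_\infty}| .
\]
By lower semicontinuity, the perimeter measures converge and $w=\nu$ on $\partial^*U_\infty$. In particular $p=1$ on the support of $D\one_{U_\infty}$.

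\textbf{Step 2:} We classify the limit. On a component $O$ of $\{w\ne0\}$ we have $De=0$ and $\nabla p=fe$. Let $x\in O$. The points of $O\cap(x+e^\perp)$ where $p=p(x)$ form an open and closed subset of $x+e^\perp$. Hence $O=\{x\cdot e\in I\}$ for an interval $I$, and $p$ is a function of $x\cdot e$.

Almost every point of $U_\infty$ lies in such a component, since $\dv w=1$ there. Suppose that $|O\cap U_\infty|>0$. As $\nu=e$ in $O$, the slope $p'$ can only change from $1$ to $-1/\zeta$, and only where $p=1$. Since $0<p\le\sqrt3$ where $p'=1$, we get $I=(a,a+Z)$ and $p=g(x\cdot e-a)$ for some $a$. On $\{x\cdot e=a\}$ we have $p=0$, so this hyperplane lies in the interior of $U_\infty$. There $w$ is analytic. The adjacent component is therefore the mirror image of $O$, and the two together form one flat bilayer.
\end{proof}

\subsection{The mid-surface}

Let $\hat w$ be the convolution of $w$ with a fixed radial mollifier supported in $B_{1/8}$. Consider the open set of points $x$ with
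\[
\eps(x)<\eps_0,\qquad |U\cap B_{1/2}(x)|>\tfrac12|B_{1/2}|,\qquad|\hat w(x)|<\tfrac14 .
\]
In a limit of Lemma \ref{flat}, the non-strict forms of the last two conditions mean that $|s_i(x)|\le1/4$ for some $i$. Near such points $\hat w=s_i\nabla s_i$. Thus, if $\eps_0$ is small, the largest eigenvalue of $D\hat w$ is simple on our open set. Let $\hat e$ be a corresponding unit eigenvector.

\begin{definition}
The \emph{mid-surface} $S$ is the zero set of $\Gamma=\hat w\cdot\hat e$ in this open set.
\end{definition}

In Lemma \ref{flat} we have $\hat w_j\to\hat w$ in $C^\infty_{\rm loc}$. By the implicit function theorem, $S_j$ converges smoothly and with multiplicity one to the union of the hyperplanes $\{s_i=0\}$, which are at least $2Z$ apart. Arguing by contradiction, we obtain the following principle. In a ball of any fixed radius around $y\in S$, the objects $U$, $\mathcal H^{n-1}|_\Sigma$, $w$ and $S$ are as close as we wish to such a limit, provided $\eps(y)$ is small enough.

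Fix $\eps_1\ll\eps_0$, depending only on $n$ and small enough for the uses of this principle below. Put $S_1=S\cap\{\eps<2\eps_1\}$. The normal coordinates $x=y+s\bn(y)$, $|s|\le3/2$, are one-to-one over $S\cap\{\eps<10\eps_1\}$. In this tube $p\le3/2$, and $p\ge c$ where $|s|\ge1/16$. The areas of $S$ and $\Sigma$ in $B_3(y)$ are bounded for $y\in S_1$. Therefore
\begin{equation}\label{area}
\mathcal H^{n-1}(S_1)\le C|U|,\qquad\int_{S_1}\eps^2\le C\cD(\R^n).
\end{equation}
Fields on $S$ are extended to be constant along normals. We set
\[
\Pi=\Id-\bn\otimes\bn,\qquad\alpha=w\cdot\bn,\qquad\xi=\Pi w,\qquad\text{so that}\quad\nabla\alpha=M\bn+D\bn\,\xi .
\]
All integrands below are unchanged when $\bn$ is reversed, so $S$ need not be orientable. Finally, let $\chi$ be the product of a fixed cutoff in $\eps(y)$ and a fixed even cutoff in $s$. We require $\chi=1$ if $\eps(y)\le\eps_1/2$ and $|s|\le5/4$, and $\chi=0$ unless $\eps(y)<\eps_1$ and $|s|<3/2$. Then $|\nabla\chi|\le C$.

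\section{The Helfrich Gamma-limit}\label{sec:gamma}

\subsection{Linearization around a prescribed curvature}

Fix $\zeta$, and consider a sequence of admissible pairs, indexed by $\rho\to0$, with
\begin{equation}\label{seq}
|U|\le C'\rho^{1-n},\qquad\cD(\R^n)\le C'\Lambda,\qquad\Lambda:=\rho^{3-n}.
\end{equation}
Fix $\ell\in[3/2,Z)$. Choose $\eps_2\le\eps_1/2$ so small that the normal coordinates extend to
\[
\cT_\ell=\{y+s\bn(y):y\in S,\ \eps(y)<\eps_2,\ |s|<\ell\},
\]
with $1/C'\le p\le4/5$ on the part where $|s|\ge5/4$.

\begin{definition}
A \emph{test tensor} is a $C^1$ field $\bar A$ of symmetric tangential tensors on $S$ that changes sign with $\bn$, is supported in $\{\eps<\eps_2\}$, and satisfies $|\bar A|\le C'\rho$ and $|\nabla\bar A|\le C'\rho(\rho+\eps)$. We write $\bar H=\tr\bar A$.
\end{definition}

The constants $C'$ may depend on the sequence, on $\ell$ and on the bounds for the test tensor. The constants $c,C$ may not. With $\beta=(\zeta-1)/3$, define on $\cT_\ell$
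\[
\bar Y=p\alpha\,(\bar A-\bar H\,\bn\otimes\bn),\qquad\bar z=\beta\bar H\bn,
\]
and extend both by zero. These are the first-order values of $Y$ and $z$ for an optimal bilayer of curvature $\bar A$. Put
\[
\tilde A=A-\bar A,\qquad\tilde Y=Y-\bar Y,\qquad\tilde z=z-\bar z .
\]
Let $\tD$ be the measure \eqref{coercive} with $\tilde Y,\tilde z$ in place of $Y,z$. Define $\tilde\eps$ from $\tD$ as $\eps$ was defined from $\cD$. Then $\tD(\R^n)\le C'\Lambda$, and
\begin{equation}\label{epstilde}
\eps\le C\tilde\eps+C'\rho,\qquad\text{hence}\qquad\eps_*^2\le C\tilde\eps^2+C'\rho^{2/n}\eps^2 .
\end{equation}
Since $pM\Pi=Y\Pi+f\,e\otimes\xi$, we also have
\begin{equation}\label{MPi}
p\,|M\Pi|\le|Y|+C|\xi|,\qquad p\,|M\Pi-\alpha\bar A|\le|\tilde Y|+C|\xi| .
\end{equation}
If $\bar A=0$, the terms containing $\rho$ or $\Lambda$ in \eqref{rigid}, \eqref{integrated} and \eqref{signed} below do not arise. These three estimates then hold for each single admissible pair, without \eqref{seq}.

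\begin{lemma}\label{curv}
For $y\in S_1$ we have $|A(y)|+|\nabla A(y)|\le C\eps(y)$. For small $\rho$,
\begin{equation}\label{rigid}
|\tilde A(y)|^2+\int_{B_{1/4}(y)}|\xi|^2\le C\tilde\eps(y)^2+C\eps_*(y)^2+C'\rho^4 .
\end{equation}
\end{lemma}

\begin{proof}
Take $y=0$ and $\bn(0)=e_n$. We evaluate $\eps,\eps_*,\tilde\eps$ and $\bar A$ at $0$.

\textbf{Step 1:} We remove the holes of $U$. Lemmas \ref{flat} and \ref{clearing}, the latter with $r=1/32$, give $|B_{7/8}\setminus U|\le C\eps_*^2$. Solve the Dirichlet problem on $B_{7/8}$ with source $f-1$, and subtract the resulting field from $w$. We obtain a gradient field $v$ with $\dv v=1$ and $\|w-v\|_{H^1(B_{7/8})}\le C\eps_*$. It is harmonic, so it is close to $x_ne_n$ in $C^1(B_{3/4})$ and is unchanged by mollification. With $\cR[v]=|v|^2Dv-v\otimes v$, this gives
\begin{equation}\label{vw}
\|\hat w-v\|_{C^5(B_{3/4})}+\|\cR[v]-pY\|_{L^2(B_{3/4})}\le C\eps_* .
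\end{equation}

\textbf{Step 2:} By \eqref{vw} and Lemma \ref{harmonic}, there are a unit vector $\mathbf m$ and a number $a$ such that $v$ and $\hat w$ equal $(x\cdot\mathbf m+a)\mathbf m+O(\eps)$ in $C^5(B_{2/3})$. We choose the signs of $\mathbf m$ and $\hat e$ so that both are close to $e_n$. Then $\Gamma=x\cdot\mathbf m+a+O(\eps)$ in $C^4$. Since $\Gamma(0)=0$ and $\nabla\Gamma(0)$ is parallel to $e_n$, we get $|a|+|\mathbf m-e_n|\le C\eps$. This proves the first claim. It also shows that $v=x_ne_n+O(\eps)$ in $C^5(B_{2/3})$ and $\bn=e_n+O(\eps)$ on $B_{1/2}$.

\textbf{Step 3:} We subtract the curvature $\bar A$. The field
\[
v_1=\nabla\big(\tfrac12x_n\,\bar Ax\cdot x-\tfrac16\bar Hx_n^3\big)=x_n\bar Ax+\tfrac12\big(\bar Ax\cdot x-\bar Hx_n^2\big)e_n
\]
is divergence free. The derivative of the polynomial map $\cR$ at $x_ne_n$ in the direction $v_1$ is $x_n^3(\bar A-\bar He_n\otimes e_n)$. By Step 2, this differs from $p\bar Y$ by at most $C'\rho(\rho+\eps)$ in $L^2(B_{1/2})$. Hence
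\[
\|\cR[v-v_1]\|_{L^2(B_{1/2})}\le C\tau,\qquad\tau:=\tilde\eps+\eps_*+C'\rho^2 .
\]
Here we used $C'\rho\eps\le\eps^2+(C'\rho)^2$ and $\eps^2\le\eps_*$. A second application of Lemma \ref{harmonic} gives new $\mathbf m,a$ such that $v$ and $\hat w$ equal $(x\cdot\mathbf m+a)\mathbf m+v_1+O(\tau)$ in $C^5(B_{1/3})$. By Step 2, $|a|+|\mathbf m-e_n|\le C(\eps+|\bar A|)$, and the square of this bound is $O(\tau)$. First-order perturbation of the eigenvector now gives
\[
\hat e=\mathbf m+\bar Ax+O(\tau),\qquad\Gamma=x\cdot\mathbf m+a+\tfrac12\big(\bar Ax\cdot x-\bar Hx_n^2\big)+O(\tau)\quad\text{in }C^4(B_{1/3}).
\]
As in Step 2, we conclude that $|a|+|\mathbf m-e_n|\le C\tau$. Therefore $A(0)=\bar A+O(\tau)$. On $B_{1/4}$ we have $\bn=e_n+\bar Ax+O(\tau)$ and $v=x_ne_n+v_1+O(\tau)$, so $|\Pi v|\le C\tau$. Together with Step 1, this proves \eqref{rigid}.
\end{proof}

\begin{lemma}\label{tilt}
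We have $\int_{\cT_\ell}|\xi|^2\le C'\Lambda$, and
\begin{equation}\label{integrated}
|U\cap\{\chi\ne1\}|+\int\chi\,\big(|\xi|^2+|\tilde A|^2+\eps_*^2\big)\,\big(dx+d\mathcal H^{n-1}|_\Sigma\big)\le C\tD(\R^n)+o(\Lambda).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{epstilde}, $\int\eps_*^2\,dx$ is bounded by the right-hand side of \eqref{integrated}. We claim that
\[
|U\cap\{\chi\ne1\}\cap B_{1/20}(x)|\le C\eps_*(x)^2\qquad\text{for all }x .
\]
This is trivial unless $\eps(x)$ is small. If Lemma \ref{clearing} applies with $F=U$ and $r=1/20$, it gives the claim. Otherwise Lemma \ref{flat} shows that $\chi=1$ on $B_{1/20}(x)$. Integrating in $x$ bounds the first term. The terms $|\tilde A|^2$ and $\eps_*^2$ are bounded by \eqref{rigid}, \eqref{area} and the local area bounds, since $\tilde\eps$ and $\eps_*$ change by bounded factors on unit balls.

Integrating \eqref{rigid} over $S_1$ bounds $\int|\xi|^2$ on $\{\eps(y)<\eps_1,\ |s|<1/8\}$. Along a normal we have $\partial_s\xi=\Pi M\bn$. Since $\bar A\bn=0$, \eqref{MPi} gives $p|\partial_s\xi|\le|\tilde Y|+C|\xi|$. Gronwall's inequality, started in $1/16<|s|<1/8$, extends the bound to $|s|<3/2$. With a constant $C'$, it extends the bound to $\cT_\ell$.

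On $\Sigma$ we use $1\le2w\cdot\nu+|z|^2$, which gives
\[
\int_\Sigma\chi|\xi|^2\le2\int_U\dv\big(\chi|\xi|^2w\big)+\int_\Sigma\chi|\xi|^2\big(2|\tilde z|^2+C'\rho^2\big).
\]
Since $\nabla|\xi|^2=2M\xi-2\alpha D\bn\,\xi$, \eqref{MPi} yields $|\dv(|\xi|^2w)|\le C(|\tilde Y|^2+|\xi|^2)$. The term with $\nabla\chi$ is at most $C|U\cap\{\chi\ne1\}|$. The term with $\rho^2$ is absorbed on the left.
\end{proof}

Expanding shows that \eqref{q} can be written as
\begin{equation}\label{qsplit}
q(A)=\frac{\zeta^2}{10}\big(|A|^2+3H^2\big)-\frac{6\beta}5\big(2H^2-|A|^2\big)-3\beta^2H^2,\qquad\frac{\zeta^2}{10}=\kappa\int_{-Z}^Zg^4 .
\end{equation}
Let $q_\ell(\cdot,\cdot)$ be the symmetric bilinear form obtained by replacing $\int_{-Z}^Z$ with $\int_{-\ell}^\ell$. The next estimate is the core of the paper.

\begin{proposition}\label{key}
There is $\delta=\delta(n)\in(0,1/10]$ such that the following holds for $|\zeta-1|\le\delta$. Every admissible pair satisfies
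\begin{equation}\label{XD}
\cX\ge\tfrac12\cD(\R^n).
\end{equation}
Under \eqref{seq}, every test tensor satisfies
\begin{equation}\label{keyineq}
\cX\ge\int_Sq_\ell(2A-\bar A,\bar A)+c\,\tD(\R^n)-o(\Lambda).
\end{equation}
\end{proposition}

\begin{proof}
Write $L=2A-\bar A$, $\tilde H=\tr\tilde A$ and $h=\dv\bn$. By Lemma \ref{curv}, $D\bn=A+O(\eps^2)$.

\textbf{Step 1:} We integrate by parts in the tangential directions. Let $\sB$ be $\bar H\Pi$ or $\bar A+3\bar H\Pi$. From $\sB\bn=0$ we get $\sB w=\sB\xi$ and $\bn\cdot\dv\sB=-\sB:D\bn$. Thus
\[
\dv(\alpha^3\sB\xi)=\alpha^3M:\sB-\alpha^4D\bn:\sB+3\alpha^2\nabla\alpha\cdot\sB\xi+\alpha^3\xi\cdot\dv\sB .
\]
By \eqref{MPi}, the last two terms are at most $C'\rho|\xi|(|Y|+|\xi|+\rho+\eps)$. The field $\sB\xi$ is orthogonal to $\bn$ and to $\nabla\chi$. On $\Sigma$ we have $\Pi\nu=\xi-\Pi z$, so $|\sB\xi\cdot\nu|\le C'\rho|\xi|(|\xi|+|z|)$. By Lemma \ref{tilt}, \eqref{area} and \eqref{seq}, all these errors have integral at most $C'\rho\Lambda$. Hence
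\begin{equation}\label{weak}
\int_{\cT_\ell}(\alpha^3M-\alpha^4A):\sB=o(\Lambda),\qquad\int_U\chi\,(\alpha^3M-\alpha^4A):\sB=o(\Lambda).
\end{equation}

\textbf{Step 2:} We evaluate the signed term in \eqref{id}. Let
\[
J=\alpha^2\xi+\tfrac14(\alpha^4-1)\,h\,\bn .
\]
In $U$ we have $\partial_s\alpha=1-M:\Pi$ and $\dv\xi=M:\Pi-\alpha h$. Also $\dv(h\bn)=h^2-|D\bn|^2$ and $p^2b=p^2-Mw\cdot w$. These give the exact identity
\begin{multline}\label{Jid}
p^2b=\dv J+\alpha^3h\,M:\Pi+\tfrac14(1-\alpha^4)\big(h^2-|D\bn|^2\big)\\
+\big[\,|\xi|^2-M\xi\cdot(4\alpha\bn+\xi)-2\alpha D\bn\,\xi\cdot\xi\,\big].
\end{multline}
Write $\simeq$ for equality up to terms whose integral with weight $\chi$, over $U$ or $\Sigma$ as appropriate, is at most $C\tD(\R^n)+o(\Lambda)$ in absolute value. By \eqref{MPi}, the bracket is at most $C(|\tilde Y|^2+|\xi|^2)$ in absolute value, so it is $\simeq0$. By \eqref{MPi}, \eqref{integrated} and \eqref{weak},
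\[
\alpha^3h\,M:\Pi\simeq\alpha^3\bar H\,M:\Pi+\alpha^4\bar H\tilde H\simeq\alpha^4\bar H\tr L .
\]
Likewise,
\[
h^2-|D\bn|^2=\bar H\tr L-\bar A:L+O(|\tilde A|^2+\eps^3),\qquad \eps^3\le\eps_*^2 .
\]

On $\Sigma$ we have $\xi\cdot\nu=|\xi|^2-\xi\cdot\tilde z$. Moreover $\alpha=\nu\cdot\bn+z\cdot\bn$ and $(\nu\cdot\bn)^2=1-|\Pi\nu|^2$, so that $\frac14(\alpha^4-1)\,\bn\cdot\nu=z\cdot\bn+O(|z|^2+|\xi|^2)$. Since $|h||z|^2\le C|\tilde z|^2+C'\rho^2\eps$, we obtain
\[
J\cdot\nu\simeq H\,z\cdot\bn\simeq\bar H\,z\cdot\bn+\beta\bar H\tilde H .
\]
Finally, $\int_U|\nabla\chi||J|$ and $\int_U(1-\chi)p^2|b|$ are at most $C|U\cap\{\chi\ne1\}|+C\tD(\R^n)$, because $p^2|b|\le p^2+|Y|^2$. Multiplying \eqref{Jid} by $\chi$ and integrating over $U$, we conclude that
\begin{multline}\label{signed}
\Big|\int_Up^2b-\int_U\chi\Big(\alpha^4\bar H\tr L+\frac{1-\alpha^4}4(\bar H\tr L-\bar A:L)\Big)\\
-\int_\Sigma\chi\big(\bar H\,z\cdot\bn+\beta\bar H\tilde H\big)\Big|\le C\tD(\R^n)+o(\Lambda).
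\end{multline}
For $\bar A=0$ this reads $|\int_Up^2b|\le C\cD(\R^n)$, which gives \eqref{XD} for small $\delta$.

\textbf{Step 3:} We linearize the defect measure. For small $\rho$,
\[
\kappa\langle Y,Y\rangle+r_W\ge\kappa\langle2Y-\bar Y,\bar Y\rangle+c\big(|\tilde Y|^2+p^2\one_W\big).
\]
Outside $W$ this follows by expanding a square. On $W$ it follows from \eqref{coercive} and $|\bar Y|\le C'\rho p$. Let $\sB=\bar A+3\bar H\Pi$. Using $\tr Y=0$, $\alpha e=p\bn+O(|\xi|)$ and \eqref{MPi}, we find
\[
|\langle Y,\bar Y\rangle-\alpha^3M:\sB|\le C'\rho|\xi|(|Y|+|\xi|),\qquad|\langle\bar Y,\bar Y\rangle-\alpha^4\bar A:\sB|\le C'\rho^2|\xi| .
\]

By \eqref{taylor}, the function $z\mapsto1-X(\nu+z)\cdot\nu$ is uniformly convex near $0$, and it is bounded below by a positive constant away from $0$. We compare it with its tangent plane at $\bar z$, using $|(\bar z\cdot\nu)\nu-\bar z|\le C'\rho(|\xi|+|z|)$. This gives
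\[
1-X(w)\cdot\nu\ge\chi\big(3\bar z\cdot z-\tfrac32|\bar z|^2\big)+c\min\{|\tilde z|^2,1\}-C'\rho\chi\big(\rho^2+|z|^2+|\xi|^2\big)
\]
where $\chi=1$. The inequality also holds where $\chi\neq1$, because there either $\bar z=0$ or $|z|\ge1/5$. With \eqref{weak}, we arrive at
\begin{equation}\label{Dlin}
\cD(\R^n)\ge\kappa\int_{\cT_\ell}\alpha^4L:\sB+\int_\Sigma\chi\big(3\beta\bar H\,z\cdot\bn-\tfrac32\beta^2\bar H^2\big)+c\,\tD(\R^n)-o(\Lambda).
\end{equation}

\textbf{Step 4:} Insert \eqref{signed} and \eqref{Dlin} into \eqref{id}. The terms containing $z\cdot\bn$ cancel, since $\zeta-1=3\beta$. If $C\delta\le c/2$, we obtain
\begin{multline}\label{preavg}
\cX\ge\kappa\int_{\cT_\ell}\alpha^4L:\sB-3\beta\int_U\chi\Big(\alpha^4\bar H\tr L+\frac{1-\alpha^4}4(\bar H\tr L-\bar A:L)\Big)\\
-\frac32\beta^2\int_\Sigma\chi\bar H\tr L+\frac c2\tD(\R^n)-o(\Lambda).
\end{multline}
It remains to integrate across the bilayer. Let $F$ be $\bar H\tr L$ or $\bar A:L$. By Lemma \ref{curv}, $|F|+|\nabla F|\le C'\rho(\rho+\eps)$. Split $F$ by a partition of unity on $S$ at unit scale, and apply Lemma \ref{flat} to each piece. This shows that
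\[
\int_{\cT_\ell}\alpha^4F,\quad\int_U\chi\alpha^4F,\quad\int_U\chi F,\quad\int_\Sigma\chi F
\]
equal $\int_SF$ times $\int_{-\ell}^\ell g^4$, $\frac25$, $2$ and $2$ respectively, up to an error $C'\int_{S_1}\varpi(\eps)\rho(\rho+\eps)$. Here $\varpi$ is a bounded function, independent of $\rho$, with $\varpi(0+)=0$. By \eqref{area} and \eqref{seq}, $\int_{S_1}\varpi(\eps)^2=o(\rho^{1-n})$. So the error is $o(\Lambda)$ by the Cauchy--Schwarz inequality. Comparing \eqref{preavg} with \eqref{qsplit} gives \eqref{keyineq}.
\end{proof}

Theorem \ref{thm:gamma}-\ref{g1} follows from \eqref{XD}. The next two propositions prove part \ref{g2}.

\subsection{Compactness result}

We use the compactness theorem for curvature varifolds \cite{Hut,Man} in the following form. Consider compact hypersurfaces with bounded area, bounded $\int|A|^2$, and boundary measure tending to zero. Then a subsequence converges to an integral varifold without boundary that has $A\in L^2$. The vector-valued second fundamental forms converge weakly as measures on the Grassmann bundle.

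\begin{proposition}\label{compact}
Let the sequence be as in Theorem \ref{thm:gamma}-\ref{g2}. There are levels $t_\rho\in(\eps_1/2,\eps_1)$ such that the hypersurfaces $S_\rho=\rho\,(S\cap\{\eps\le t_\rho\})$ satisfy the assumptions above. If $\mu$ is the weight of a subsequential limit, then $u_\rho\rightharpoonup2\mu$ along that subsequence. Moreover $\int u_\rho-2\mathcal H^{n-1}(S_\rho)\to0$.
\end{proposition}

\begin{proof}
By \eqref{XD}, condition \eqref{seq} holds. By \eqref{area}, the coarea formula and Sard's theorem, there is a regular level $t_\rho$ with $\mathcal H^{n-2}(S\cap\{\eps=t_\rho\})\le C'\Lambda$. The hypersurface $S_\rho$ is a closed set, and it is bounded because $|U|<\infty$. Its boundary measure is at most $C'\rho$. Its area and $\int|A|^2$ are bounded by \eqref{area} and Lemma \ref{curv}. The sets $U\cap\{\chi\neq1\}$ and $S_1\cap\{\eps\ge\eps_1/2\}$ have measure $O(\Lambda)=o(\rho^{1-n})$. The last two claims therefore follow by integrating across the bilayer as in Step 4 above.
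\end{proof}

\subsection{Liminf inequality}

Let $A_0(x,\bn)$ be a smooth, compactly supported field of symmetric matrices that is odd in $\bn$ and satisfies $A_0\bn=0$. Let $\chi_2$ be a cutoff supported in $[0,\eps_2)$ and equal to $1$ near $0$. By Lemma \ref{curv},
\begin{equation}\label{test}
\bar A(y)=\rho\,\chi_2(\eps(y))\,A_0(\rho y,\bn(y))
\end{equation}
is a test tensor.

\begin{proposition}\label{liminf}
Along the subsequence of Proposition \ref{compact}, we have $\liminf\cX/\Lambda\ge\int q(A)\,d\mu$. Suppose in addition that $\cX/\Lambda\to\int q(A)\,d\mu$. Then $\limsup\tD(\R^n)/\Lambda$ is arbitrarily small when $\ell$ is close to $Z$ and $A_0$ is close to $A$ in $L^2(\mu)$.
\end{proposition}

\begin{proof}
The part of $S_1$ where $\chi_2\ne1$ has area at most $C'\Lambda$. So \eqref{keyineq} and the varifold convergence give
\[
\liminf_{\rho\to0}\frac{\cX-c\,\tD(\R^n)}{\Lambda}\ge\int q_\ell(2A-A_0,A_0)\,d\mu .
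\]
The fields $A_0$ approximate $A$ in $L^2(\mu)$. Let $A_0\to A$ and $\ell\to Z$, and recall that $c$ depends on neither.
\end{proof}

\subsection{Limsup inequality}\label{sec:limsup}

\begin{proof}[Proof of Theorem \ref{thm:gamma}-\ref{g3}]
Apply Lemma \ref{layer} to $\rho^{-1}S$ with $\tau_\pm=\pm(\zeta+2)H/3$. The mass is exactly $2\rho^{1-n}\mathcal H^{n-1}(S)$, and $u_\rho\rightharpoonup2\mathcal H^{n-1}|_S$. The terms of \eqref{half} that are linear in $H$ cancel. Hence $\rho^{n-3}\cX\le\int_Sq(A)+O(\rho)$. For $|\zeta-1|\le\delta$, the matching lower bound is part \ref{g2}.

For general $\zeta$, it suffices to show $\|w^\sharp-w\|_{L^2}^2=O(\rho^{5-n})$, where $w^\sharp$ is the trial field of Lemma \ref{layer}. Along a normal, the potential drops of $w^\sharp$ across the two halves are
\[
\int_{\pm v>0}|G|\,j^{-2}\,dv=\frac Z2\Big(1+2\tau_\pm\mp\frac{2(\zeta+2)}3H\Big)+O(\rho^2)=\frac Z2+O(\rho^2).
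\]
Integrate $-w^\sharp\cdot\bn$ along each normal, starting from one face of the bilayer. Subtract a function affine in $v$, of size $O(\rho^2)$, so that the result vanishes on both faces. This defines a compactly supported Lipschitz function $\psi$. Since $|\nabla A|=O(\rho^2)$, we have $|w^\sharp+\nabla\psi|=O(\rho^2)$ on a set of volume $O(\rho^{1-n})$, and $w^\sharp+\nabla\psi=0$ elsewhere. As $w$ is the orthogonal projection of $w^\sharp$ onto gradients, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fail}]
It suffices to find one bounded pair and a compactly supported field $w^\sharp$ with $\dv w^\sharp=f$ for which the excess, computed with $w^\sharp$, is negative. Any large mass is then reached by disjoint copies and one smaller dilated copy.

Let $n=3$ and $\zeta<\zeta_0$. On the Schwarz P surface we have $H=0$, so $q(A)$ is a negative multiple of $|A|^2$. Dilate this surface by a large fixed factor and apply Lemma \ref{layer} with $\tau_\pm=0$. Each period cell contributes the same negative amount. Keep only the normal segments over a block of $k^3$ cells. The field $w^\sharp$ is parallel to these segments, so cutting creates no charge, and it adds perimeter $O(k^2)$. The excess is negative for large $k$.

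Let $n=2$. In a unit square, let $V$ be the central disk of area $\zeta/Z$ and let $U$ be its complement. By the Sobolev inequality, the Neumann field satisfies $\int|w^\sharp|^2\le C\|f\|_{L^{4/3}}^2\le C\zeta^{-1/2}$. Dilate by $\zeta^{1/3}$ and assemble a large block of these squares. Its energy-to-mass ratio is at most $C\zeta^{1/6}$, which is less than $3/2$ for small $\zeta$.
\end{proof}

\section{Global minimizers}\label{sec:min}

\subsection{Convergence of global minimizers}

\begin{proof}[Proof of Theorem \ref{thm:min}-\ref{min2}]
The upper bound is Theorem \ref{thm:gamma}-\ref{g3} for a circle. For the lower bound, take pairs with $\cX=O(1/m)$ and let $\rho=1/m$. By \eqref{XD}, $\eps\to0$ uniformly. So $S$ consists of $k\ge1$ closed embedded curves, of total length $l=(1+o(1))m/2$. Orient each curve by its outer normal and use the test tensor $\bar A=(2\pi/l)\Pi$. Since $\int_SH=2\pi k$, we have $\int_S(2H-\bar H)\bar H=(2k-1)4\pi^2/l$. For curves, $q=(\zeta^2+4\zeta+1)H^2/15$. The claim follows from \eqref{keyineq} on letting $\ell\to Z$.
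\end{proof}

From now on $n=3$, and $(U,V)$ runs through a sequence of global minimizers with $m\to\infty$. It suffices to show that a subsequence consists of translates of the liposome in Lemma \ref{liposome}. Let $R$ be the radius given there, so that $8\pi R^2/m\to1$. Norms without a subscript are $L^2$ norms.

\begin{proposition}\label{almost}
Along a subsequence, $U$ is the region between an outer surface $\Sigma_+$ and an inner surface $\Sigma_-$, both topological spheres. Around any sequence of points of $U$, and up to rigid motions, $\partial U$ converges in $C^3_{\rm loc}$ to the two faces of a single flat bilayer. On that bilayer, $w$ converges locally uniformly to $g(s)\nabla s$. The function $H+3\phi/\zeta$, with $H$ computed from $\nu$, is constant on each of $\Sigma_\pm$. Finally, $\|A-\Id/R\|_{L^2(\Sigma_+)}\to0$.
\end{proposition}

\begin{proof}
\textbf{Step 1:} We show that the mid-surface is nearly round. Take $\rho=m^{-1/2}$, and note that $\Lambda=1$. Comparison with the liposome gives
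\[
\limsup\cX\le\cX_0:=\tfrac{4\pi}{15}(\zeta^2+4\zeta+16).
\]
Apply the Michael--Simon inequality \cite{MS} on $S_\rho$, including its boundary term, to cutoffs of the unit cubes $Q$ of a grid. Summing gives $\sum_Q\mathcal H^2(S_\rho\cap Q)^{1/2}\le C$. The total area tends to $1/2$, so some cube carries area at least $c$. After translations we therefore have $\mu\ne0$.

A nonzero integral $2$-varifold with finite mass and $H\in L^2$ satisfies $\int H^2d\mu\ge16\pi$ \cite[Appendix A]{KS}. By \eqref{q3} and Proposition \ref{liminf}, we get $\int H^2d\mu=16\pi$, $A^\circ=0$ and $\cX\to\cX_0=\int q(A)\,d\mu$. So the second part of Proposition \ref{liminf} applies. By \eqref{epstilde}, $\sup\eps\to0$, and $S$ is a closed surface. By \eqref{integrated}, \eqref{test} and $\Pi\nu=\xi-\Pi\tilde z$,
\begin{equation}\label{strong}
\int_SH^2\to16\pi,\qquad\int_S|A^\circ|^2\to0,\qquad\int_\Sigma\chi|\Pi\nu|^2\to0 .
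\end{equation}
Each component of $S$ has $\int H^2\ge16\pi$. Hence $S$ is connected, and it is a sphere by the Gauss--Bonnet formula. Orient it by its outer normal. The theorem of De Lellis and M\"uller \cite{DM} provides a constant $a$ with $\|A-a\,\Id\|\le C\|A^\circ\|$. Here $a>0$, because the set $\{A\ge0\}$ has total curvature at least $4\pi$. Since $\mathcal H^2(S)=(1+o(1))4\pi R^2$, we obtain $\|A-\Id/R\|_{L^2(S)}\to0$.

Simon's monotonicity formula \cite{Sim} gives
\[
r^{-2}\mathcal H^2(S\cap B_r(x))\le\frac1{16}\int_SH^2+\frac1{2r}\int_{S\cap B_r(x)}|H| .
\]
For fixed $r$, the right-hand side tends to $\pi$ uniformly in $x$. Thus every limit in Lemma \ref{flat} has exactly one slab. Around any sequence of centers, $U$ subconverges to one slab or to the empty set.

\textbf{Step 2:} We prove uniform regularity. Let $x_0$ be a maximum point of $\phi$, and suppose that $\phi>0$ on $B_r(x_0)$. By Proposition \ref{known}, $\zeta\Delta\phi=1-Z\one_U$ on this ball. By Green's formula and Step 1, the mean of $\phi$ over $\partial B_r(x_0)$ exceeds $\phi(x_0)$ by at least $r^2/(6\zeta)-Cr-o(1)$. This is impossible for a large fixed $r$. So $\phi$ has a zero in $B_r(x_0)$, and the Harnack inequality with bounded right-hand side gives $0\le\phi\le C$.

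Let $U'$ differ from $U$ inside a unit ball, with $v=|U\triangle U'|$ and $\Per U'\le\Per U$. Choose $V'$ so that $(U',V')$ is admissible and $|V\triangle V'|\le Cv$. The nonlocal term increases by at most $Cv+Cv^{5/3}$. A dilation restores the mass at a cost $Cv$, since $E\le Cm$. Hence $\Per U\le\Per U'+C|U\triangle U'|$.

For almost minimizers of this kind, $L^1_{\rm loc}$ convergence to a smooth set implies local $C^1$ convergence of the boundaries, with uniform $C^{1,1/4}$ bounds \cite[Chapters 21 and 26]{Mag}. So $\partial U$ consists of two normal graphs $\Sigma_\pm$ over $S$, of heights $\pm1+o(1)$. Near them $w\ne0$, so $\phi>0$ and there is no water. Volume-preserving variations then show that $H+\gamma(1+1/\zeta)\phi=H+3\phi/\zeta$ is constant on each of $\Sigma_\pm$. Since $\phi$ is uniformly bounded in $C^{1,1/4}$, Schauder estimates give uniform $C^{3,1/4}$ bounds, and hence $C^3$ convergence.

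\textbf{Step 3:} Let $\eta=\nu-\bn$ on $\Sigma_+$. By \eqref{strong}, $\|\eta\|\to0$. On $\Sigma_+$ we have $\Delta\nu=\nabla H-|A|^2\nu$. The Euler--Lagrange equation gives $|\nabla H|\le C|z|$. Lemma \ref{curv} gives $|\nabla\bn|+|\Delta\bn|\le C\eps$, and so $|A|\le|\nabla\eta|+C\eps$. Since $A$ is uniformly bounded,
\[
\|\nabla\eta\|^2\le\|\eta\|\,\|\Delta\eta\|\le C\|\eta\|(1+\|\nabla\eta\|).
\]
Hence $\|\nabla\eta\|\to0$, and the last claim follows from the corresponding statement for $S$.
\end{proof}

\subsection{Radial symmetry}

We transplant the potential of the liposome along the parallel surfaces of $\Sigma_\pm$, as in the classical method of interior parallels \cite{PW}. The comparison calls for Minkowski's inequality, which can fail for nonconvex surfaces near a sphere \cite{CEK}. Step 3 below proves a form of it with a negligible error.

\begin{proof}[Proof of Theorem \ref{thm:min}-\ref{min3}]
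We use $\lambda,s_\pm,\Psi,k$ and $c_i^\pm$ from Appendix \ref{app:calc}, and put $c_0=c_0^++c_0^-$. Orient both $\Sigma_\pm$ towards infinity. Let $d_\pm$ be $s_\pm$ plus the signed distance to $\Sigma_\pm$. By Proposition \ref{almost}, $d_\pm$ is of class $C^3$ on $\{|d_\pm|<5\}$. Let $S_\pm=\{d_\pm=0\}$. We denote its curvatures by $A_\pm,H_\pm$, its area by $P_\pm$, its total mean curvature by $\cM_\pm$, and the volume it encloses by $\cV_\pm$.

The surface $S_-$ is the normal graph over $S_+$ of a function $t$. The quantities $t,\nabla t,\nabla^2t,A_+,\nabla A_+$ tend to zero uniformly, and $\|A_+-\Id/R\|\to0$. Define
\[
\cF^2=\|A_+-\Id/R\|^2+\|t\|_{H^2(S_+)}^2,\qquad\cK=\int_{S_+}\det(A_+-\Id/R)=4\pi-\frac{\cM_+}R+\frac{P_+}{R^2}.
\]
Then $\cF\le CR$ and $|\cK|\le\cF$. We shall prove $\cF=o(\cF)$.

\textbf{Step 1:} We derive a lower bound. Let
\[
\psi=\Psi(\max\{d_+,0\})+\Psi(\min\{d_-,0\})-\Psi(0),\qquad\varphi=\phi-\psi .
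\]
The function $\psi$ is nonnegative, compactly supported and of class $C^{1,1}$. Therefore
\[
\frac12\int|\nabla\phi|^2\ge\int\Big[\Big(\one_U-\frac{1-\one_U}\zeta\Big)\psi-\frac12|\nabla\psi|^2\Big]+\frac12\|\nabla\varphi\|^2 .
\]
Multiply the bracket by $\gamma$ and subtract $\lambda\one_U$. The result is $k(d_+)$ outside both surfaces $S_\pm$, it is $k(d_-)$ inside both, and it is $k(0)+O(t^2)$ between them. The surface $\{d_\pm=s\}$ has area $P_\pm+\cM_\pm s+4\pi s^2$. It follows that
\begin{gather}
E-\lambda|U|\ge\mathcal L+\frac\gamma2\|\nabla\varphi\|^2-C\int_{S_+}|t|^3,\label{steiner}\\
\mathcal L=\sum_\pm\big(c_0^\pm P_\pm+c_1^\pm\cM_\pm+4\pi c_2^\pm\pm k(0)\cV_\pm\big).\notag
\end{gather}
Inequality \eqref{steiner} also applies to all liposome candidates near the reference liposome, and it is an equality for the reference liposome itself. The latter is critical for $E-\lambda|U|$. So $\mathcal L$, evaluated on two concentric spheres, is stationary when both radii equal $R$. This means that
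\begin{equation}\label{stationary}
2c_0^\pm/R+2c_1^\pm/R^2\pm k(0)=0,\qquad\text{and so}\qquad c_1^++c_1^-=-Rc_0 .
\end{equation}

\textbf{Step 2:} We expand in $t$. For $0\le\sigma\le1$, the shape operator of the normal graph of $\sigma t$ over $S_+$ is
\begin{equation}\label{shape}
A_+-\sigma\nabla^2t+o(1)(|t|+|\nabla t|).
\end{equation}
The first variation of $\int H$ is the integral of $2K$ times the normal velocity. By \eqref{shape}, on these graphs
\[
|K-R^{-2}|\le o(1)\big(|A_+-\Id/R|+|t|+|\nabla t|+|\nabla^2t|\big).
\]
With $\tau=\int_{S_+}t$, this and the usual expansions of area and volume give
\[
\cM_--\cM_+=\frac{2\tau}{R^2}+o(\cF^2),\qquad P_--P_+=\frac{2\tau}R+O(\cF^2),\qquad\cV_--\cV_+=\tau+o(\cF^2).
\]
Recall that $c_0^-\to0$. By \eqref{stationary}, the terms containing $\tau$ cancel in $\mathcal L$, and $\mathcal L$ exceeds its value for the liposome by $c_0R^2\cK+o(\cF^2)$. The minimality of $(U,V)$ and \eqref{steiner} now give
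\begin{equation}\label{compare}
c_0R^2\cK+\frac\gamma2\|\nabla\varphi\|^2\le o(\cF^2),\qquad\text{where}\quad c\le-c_0R^2\le C .
\end{equation}

\textbf{Step 3:} We show that $\cK\le o(\cF^2)$. Put $\Theta=P_+-4\pi R^2$, so that $\cM_+-8\pi R=\Theta/R-R\cK$. Steiner's formula gives
\[
m=\sum_\pm\pm\Big(\cV_\pm+P_\pm s_\pm+\tfrac12\cM_\pm s_\pm^2+\tfrac{4\pi}3s_\pm^3\Big).
\]
Subtracting the same formula for the liposome, we get $|\Theta|\le C(|\tau|+R|\cK|+\cF^2)\le CR\cF$.

Now consider the parametrized closed surface $y\mapsto y-R\nabla d_+(y)$, $y\in S_+$. Its area is $R^2\int|\det(A_+-\Id/R)|$. Its signed volume is
\[
\cV_+-RP_++\tfrac12R^2\cM_+-\tfrac{4\pi}3R^3=\Big(\cV_+-\tfrac{4\pi}3R^3-\tfrac12R\,\Theta\Big)-\tfrac12R^3\cK .
\]
The signed volume of a closed parametrized surface is at most $C\,(\text{area})^{3/2}$ in absolute value \cite{Rad}. The isoperimetric inequality $\cV_+\le P_+^{3/2}/(6\sqrt\pi)$ bounds the term in parentheses from above by $C\Theta^2/R$. Hence
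\[
\cK\le C\|A_+-\Id/R\|^3+C\Theta^2/R^4=o(\cF^2).
\]
Together with \eqref{compare}, this yields
\begin{equation}\label{small}
\|\nabla\varphi\|^2+|\cK|=o(\cF^2).
\end{equation}

\textbf{Step 4:} We estimate the curvature. Let $h_\pm$ be the mean curvature of $\Sigma_\pm$ minus $2/(R+s_\pm)$, extended along normals. For $|d_\pm|<2$, the formula for the curvatures of parallel surfaces gives
\begin{equation}\label{parallel}
\Delta d_\pm-\frac2{R+d_\pm}=h_\pm+o(1)|A_\pm-\Id/R| .
\end{equation}
By \eqref{shape}, $\|A_\pm-\Id/R\|\le C\cF$. The layer $\{|d_\pm-s_\pm|<1/2\}$ contains no water, since $w\ne0$ there. So in this layer
\begin{equation}\label{poisson}
-\Delta\varphi=\Psi'(d_\pm)\Big(\Delta d_\pm-\frac2{R+d_\pm}\Big),\qquad|\Psi'(d_\pm)|\ge c .
\end{equation}
Interior $H^2$ estimates and the trace theorem, summed over balls of fixed size, give $\|\nabla\varphi\|_{L^2(\Sigma_\pm)}\le C\cF$. Since $\psi$ is constant on $\Sigma_\pm$, the Euler--Lagrange equation yields $\|h_\pm\|_{H^1(\Sigma_\pm)}\le C\cF$. Test \eqref{poisson} with $h_\pm$ times a nonnegative cutoff in $d_\pm$. By \eqref{parallel} and \eqref{small},
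\[
\|h_\pm\|^2\le C\|\nabla\varphi\|\,\cF+o(\cF^2)=o(\cF^2).
\]
Thus $\|H_\pm-2/R\|=o(\cF)$, and
\[
\|A_+-\Id/R\|^2=\|H_+-2/R\|^2-2\cK=o(\cF^2).
\]

\textbf{Step 5:} We estimate the thickness. Since $\Psi'(0)=0$, in $\{|d_+|<1/2\}$ we have
\[
\Delta\varphi=\one_{\{d_+>0\}}-\one_{\{d_->0\}}+r ,
\]
where $\|r\|=o(\cF)$ by \eqref{parallel} and Step 4. Along each normal of $S_+$, the difference of the indicator functions has integral $t$. Test the equation with $t$ times a cutoff in $d_+$ that equals $1$ near $0$. This gives $\|t\|^2\le o(\cF)\|t\|_{H^1}=o(\cF^2)$. Taking the trace in \eqref{shape} gives $\|\Delta t\|=o(\cF)$. By Bochner's formula,
\[
\|t\|_{H^2}\le C(\|t\|+\|\Delta t\|)=o(\cF).
\]

We have shown that $\cF=o(\cF)$, so $\cF=0$ for large $m$. Then $S_+=S_-$ is a sphere of radius $R$, and $\phi=\psi$ by \eqref{small}. Hence $f=-\Delta\psi$ is the charge density of the liposome.
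\end{proof}

\section{Discussion}\label{sec:disc}

For nearly equal head and tail volumes, the energy \eqref{energy} produces a closed membrane of fixed thickness, gives it the Helfrich elasticity \eqref{q3}, and selects the liposome. Inequality \eqref{XD} also prices imperfections: each unit ball that contains a definite amount of tail, but in which the configuration is far from a flat bilayer, costs a fixed amount of energy.

The main open problem is to determine the largest possible interval of $\zeta$. In three dimensions it is contained in $[\zeta_0,\zeta_1]$. Beyond the standing bound $|\zeta-1|\le1/10$, we used the smallness of $\zeta-1$ only to absorb the error in \eqref{signed}. To go further by this method, one would need quantitative lower bounds on the energy of rims and junctions. It also remains open to find recovery sequences for singular limit varifolds.

\appendix

\section{Rigidity of harmonic gradient fields}

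The following estimate is in the spirit of geometric rigidity \cite{FJM}. Its weight $|v|^2$ vanishes in the middle of the bilayer, and the lemma ties the two sides together.

\begin{lemma}\label{harmonic}
Let $0<r'<r\le1$. Let $v$ be a gradient field on $B_r$ with $\dv v=1$ that is sufficiently close to $x_ne_n$ in $C^1(B_r)$. Put $\cR[v]=|v|^2Dv-v\otimes v$. Then there are a unit vector $\mathbf m$ and a number $a$ such that
\[
\|v-(x\cdot\mathbf m+a)\mathbf m\|_{C^5(B_{r'})}\le C(n,r,r')\,\|\cR[v]\|_{L^2(B_r)} .
\]
\end{lemma}

\begin{proof}
The matrix $Q=Dv$ is symmetric and harmonic. Let $T=Q^2-Q$. Since $v\otimes v/|v|^2$ is a projection, we have $|v|^2|T|\le C|\cR[v]|$.

At a point where $Q=e_n\otimes e_n$, we have $\partial_kT_{nn}=\partial_kQ_{nn}$ and $\partial_kT_{ij}=-\partial_kQ_{ij}$ for $i,j<n$. The tensor $DQ$ is fully symmetric. Among any three indices, either two equal $n$ or two are less than $n$. Hence $|DT|^2\ge\frac13|DQ|^2$ at such a point. In general $Q$ is close to $e_n\otimes e_n$, so $T$ is small, and $\Delta T=2\sum_k(\partial_kQ)^2$. By continuity,
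\[
\Delta|T|^2\ge\tfrac12|DQ|^2 .
\]
Let $\omega\in C_c^\infty(B_r)$ be a cutoff equal to $1$ on a ball larger than $B_{r'}$, and put $I=\int\omega^4|T|^2$. Testing with $\omega^6$ gives $\int\omega^6|DQ|^2\le CI$. Since $\dv v=1$,
\[
I=-\int v\cdot\nabla\big(\omega^4|T|^2\big)\le CI^{1/2}\Big(\int\omega^2|v|^2|T|^2\Big)^{1/2}\le CI^{3/4}\|\cR[v]\|_{L^2}^{1/2}.
\]
Thus $I+\int\omega^6|DQ|^2\le C\|\cR[v]\|_{L^2}^2$.

By the Poincar\'e inequality and interior estimates, $v$ is within $C\|\cR[v]\|_{L^2}$ of an affine field $Px+v_0$ in $C^5(B_{r'})$. The bound on $T$ allows us to take $P=\mathbf m\otimes\mathbf m$. Finally,
\[
(\Id-P)\,\cR[Px+v_0]=-(\Id-P)v_0\otimes(Px+v_0),
\]
and $\|Px+v_0\|_{L^2(B_{r'})}\ge c$. So $|(\Id-P)v_0|\le C\|\cR[v]\|_{L^2}$, and we take $a=v_0\cdot\mathbf m$.
\end{proof}

\section{Calculations for curved bilayers and liposomes}\label{app:calc}

Here $\zeta>0$ is arbitrary, and constants may depend on it. Let $S$ be an oriented hypersurface with small curvature and an embedded tubular neighborhood of half-width $2Z$. As in \cite{PR,LPR}, we use the volume coordinate along normals,
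\[
v=\int_0^sj\,ds',\qquad j=\det(\Id+sA),\qquad dx=dv\,d\mathcal H^{n-1}(y).
\]
Given small smooth functions $\tau_\pm$ on $S$, put $a_\pm=1+\tau_\pm$ and define
\[
U=\{-a_-<v<a_+\},\qquad V=\{-Za_-<v<Za_+\}\setminus U,\qquad w^\sharp=G\,\bn/j,
\]
where $G=a_\pm g(v/a_\pm)$ for $\pm v\ge0$.

\begin{lemma}\label{layer}
We have $\dv w^\sharp=f$. If $S$ is closed, then $\cX\le\int_S(e_++e_-)$, where $e_\pm$ is the excess per unit area of the half $\{\pm v>0\}$, computed with $w^\sharp$. Equality holds in the radially symmetric case. Up to an error $O(|A|^3+|\tau_\pm|^3+|\nabla A|^2+|\nabla\tau_\pm|^2)$,
\begin{equation}\label{half}
e_\pm=\pm\frac{1-\zeta}4H+\frac32\Big(\tau_\pm\mp\frac{\zeta+2}3H\Big)^2+\frac12q(A).
\end{equation}
\end{lemma}

\begin{proof}
We have $\dv w^\sharp=\partial_vG=f$. So $w$ is the orthogonal projection of $w^\sharp$ onto gradients, and $w=w^\sharp$ in the radial case. Up to terms of order $|A|^3$,
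\[
j=1+Hv-\tfrac12|A|^2v^2,\qquad j^{-2}=1-2Hv+(3H^2+|A|^2)v^2 .
\]
The moments $I_i=\gamma\int_0^Zg^2v^i\,dv$ are $I_0=1$, $I_1=(\zeta+3)/4$ and $I_2=(\zeta^2+4\zeta+6)/10$. With $a=a_+$, and up to the stated error,
\begin{align*}
e_+&=j|_{v=a}-\tfrac32a+\tfrac12a^3-I_1Ha^4+\tfrac12I_2(3H^2+|A|^2)a^5\\
&=(1-I_1)H+\tfrac32\tau_+^2-(\zeta+2)H\tau_++\tfrac12(I_2-1)|A|^2+\tfrac32I_2H^2 .
\end{align*}
Completing the square gives \eqref{half}. For $e_-$, replace $A$ by $-A$.
\end{proof}

If $S$ is a sphere of radius $R$ and $\tau_\pm$ are constants, we obtain a liposome candidate. The numbers $(R,\tau_+,\tau_-)$ are local coordinates on the set of candidates. Write $U=\{R+s_-<|x|<R+s_+\}$, and let $\Psi(|x|-R)$ be the potential, so that $\Psi'(0)=0$. Let $f_0=1$ on $(s_-,s_+)$ and $f_0=-1/\zeta$ elsewhere. For a number $\lambda$, define
\[
k=\gamma\big(f_0\Psi-\tfrac12\Psi'^2\big)-\lambda\one_{(s_-,s_+)},\qquad c_i^\pm=s_\pm^i+\int_{\pm s>0}s^ik(s)\,ds\quad(i=0,1,2).
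\]

\begin{lemma}\label{liposome}
Let $n=3$. For large $m$ there are a liposome candidate of mass $m$ and a number $\lambda$ such that the candidate is critical for $E-\lambda|U|$ among all candidates. Its potential is nonnegative and vanishes in the water. As $m\to\infty$,
\[
8\pi R^2/m\to1,\qquad s_\pm\to\pm1,\qquad\Psi'\to-g,\qquad\cX\to\tfrac{4\pi}{15}(\zeta^2+4\zeta+16).
\]
Moreover, $k$ and $c_i^\pm$ stay bounded, $c_0^\pm\to0$, and $c\le-R^2(c_0^++c_0^-)\le C$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} By Lemma \ref{layer}, $\cX=4\pi R^2F(1/R,\tau_+,\tau_-)$, where $F$ is smooth near $0$ and its Taylor series starts with the quadratic terms of \eqref{half}. Eliminate $R$ using $m=4\pi R^2(2+\tau_++\tau_-)$. Then $\cX/m$ is a smooth function of $(m^{-1/2},\tau_+,\tau_-)$, with positive definite Hessian in $\tau_\pm$ at the origin. The implicit function theorem gives a critical point at fixed mass with
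\[
\tau_\pm=\pm\frac{2(\zeta+2)}{3R}+O(R^{-2}),\qquad\text{so that}\qquad T:=s_+-s_-=2+O(R^{-2}).
\]
The four limits follow. Moving head volume from the inner layer to the outer layer does not change $E$ to first order. So the potential has the same value, namely $0$, in both water regions. It increases for $|x|<R$ and decreases for $|x|>R$, so it is nonnegative.

\textbf{Step 2:} Let $\lambda$ be the Lagrange multiplier. Consider the curve $\sigma\mapsto(\sigma R,\tau_\pm/\sigma)$ at $\sigma=1$. The quadratic part of $F$ contributes a constant to $\cX$ along this curve, so $d\cX/d\sigma=O(1/R)$. On the other hand $d|U|/d\sigma\ge cR^2$. Hence $\lambda=\frac32+O(R^{-3})$. Consequently $k$ and $c_i^\pm$ are bounded, and
\[
c_0^\pm\to1+\frac\gamma2\int_0^Zg^2-\frac32=0 .
\]

\textbf{Step 3:} Let $\Psi_0$ be the potential of the flat bilayer with tail interval $(s_-,s_+)$ and head layers of thickness $\zeta T/2$. Then $-\Psi_0''=f_0$ on its support, and $\frac\gamma2\int\Psi_0'^2=T^3/8$. The endpoints of the supports of $\Psi$ and $\Psi_0$ differ by $O(1/R)$, and $\Psi$ vanishes quadratically at its endpoints. So $\int f_0\Psi=\int\Psi_0'\Psi'+O(R^{-3})$, and
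\[
c_0^++c_0^-=\Big(2+\frac{T^3}8-\lambda T\Big)-\frac\gamma2\int(\Psi'-\Psi_0')^2+O(R^{-3}).
\]
The term in parentheses is $O((T-2)^2+R^{-3})=O(R^{-3})$. We have $|\Psi'-\Psi_0'|\le C/R$ everywhere, and $(\Psi'-\Psi_0')'=2s/R+O(R^{-2})$ on $(s_-,s_+)$. So the integral lies between $cR^{-2}$ and $CR^{-2}$, which proves the last claim.
\end{proof}

\end{document}
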